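# THE LARGEST DYNAMICS-INDEPENDENT CONTROL SET FOR CONDITIONS IN PONTRYAGIN FORM UNDER AUTONOMOUS MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a mixed constraint $c(u,y)\le 0$, the first- and second-order necessary conditions of Bonnans, Dupuis, and Pfeiffer minimize the Hamiltonian over the closure of the strictly admissible controls. For every time-independent $C^2$ constraint, we determine how far this set can be enlarged if it is to depend only on the constraint and the current state, additional state variables being allowed. At states having a strictly admissible control, the answer is the largest lower semicontinuous submapping of $y\mapsto\{u: c(u,y)\le0\}$, which we call the core. For each control outside the core, we construct a problem with $C^\infty$ dynamics whose unique global minimum is stationary and normal, and violates Pontryagin's inequality at that control. Conversely, both conditions hold on the core under the original assumptions. For polynomial constraints in $n$ state variables, $n$ successive lower limits give the core. For smooth constraints, membership in the core is not a Borel property.

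**Key words.** optimal control, mixed control-state constraints, Pontryagin's principle, second-order necessary conditions, counterexamples, lower semicontinuous differential inclusions

**AMS subject classifications.** 49K15, 34A60, 54C60

## 1. Introduction

When the control set does not depend on the state, Pontryagin's minimum principle [18] compares the optimal control with every admissible value. Under a mixed control-state constraint, a value may cease to be admissible as soon as it is used, because using it moves the state. The principle is classically obtained under regularity conditions that exclude this; see Dmitruk [11] for smooth data, and Clarke and de Pinho [9] and Li and Ye [16] for nonsmooth data. Assuming regularity only along the optimal process, Arutyunov, Karamzin, and Pereira [1] obtain the comparison on the closure of the regular values.

Bonnans, Dupuis, and Pfeiffer [4] reach the second order under an assumption of the same kind. Their conditions are in *Pontryagin form*: they use only multipliers for which the optimal control minimizes the Hamiltonian over
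$$U(t):=\operatorname{cl}\{u: c(t,u,\bar y_t)<0\},$$
where $\bar y$ is the optimal state. Their Appendix C shows by an example that $U(t)$ cannot be replaced by the set of all admissible values. This leaves open where, between the two sets, the conditions stop being true. The later second-order conditions of Frankowska and Osmolovskii [13] and Ioffe [14] concern control sets independent of the state. Recent work on nonregular constraints [2, 12] concerns a loss of regularity at the optimal control itself. To our knowledge, the only known obstructions to enlarging $U(t)$ are particular examples.

The main novelty of this article is a counterexample for *every* autonomous constraint and *every* control outside the largest lower semicontinuous submapping of the admissible controls, at any state having a strictly admissible control. The constraint is kept as given. We choose smooth dynamics and add $m+3$ state variables, where $m$ is the dimension of the control. With two more variables, the second-order condition fails although some multiplier minimizes the Hamiltonian over the whole control space. We then prove both conditions of [4] on this submapping, so the bound is exact.

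Lower semicontinuity at the optimal state, which appears among other hypotheses in [3], is not enough by itself. The obstruction can lie at nearby states, or at states near those, and so on to any depth. Our construction handles all depths in a fixed dimension. It gives a converse to the existence theorem of Bressan [5] and Łojasiewicz [17] for lower semicontinuous differential inclusions.

Several ingredients come from earlier work. The largest lower semicontinuous submapping, and its computation by iterated lower limits, were studied in selection theory by Brown [7]. The idea that lower semicontinuity suffices for needle variations was developed at first order by Sussmann [19, 20], after Łojasiewicz. Our positive result combines that idea with the partial relaxation of [4, 11].

Section 2 describes the problem and the results of [4] that we use. The counterexamples are stated in section 3.1 and constructed in sections 3.2 and 3.3. Section 4 proves the matching necessary conditions. Appendix A treats measurability, Appendix B the complexity of the optimal set, and Appendix C two polynomial examples.

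*Notation.* Time is written as a subscript, vector inequalities hold componentwise, and meas is the Lebesgue measure. Open and closed balls are $B(a,\rho)$ and $\bar B(a,\rho)$. The norm $\|\cdot\|_{C^r}$ is the supremum, over the whole space, of the derivatives of order at most $r$. Set-valued mappings may have empty values. A mapping $G$ is *lower semicontinuous* (l.s.c.) iff $\{y:G(y)\cap V\neq\emptyset\}$ is open for every open $V$.

## 2. Setting

### 2.1. The optimal control problem

Problem $(P)$ is to minimize $\phi(y_0,y_T)$ over $u\in L^\infty(0,T;\mathbb R^m)$ and $y\in W^{1,\infty}(0,T;\mathbb R^n)$, subject to
$$\dot y_t=f(t,u_t,y_t),\qquad c(t,u_t,y_t)\le0,\qquad g(t,y_t)\le 0\qquad\text{for a.a. }t,$$
$$\Phi^E(y_0,y_T)=0,\qquad \Phi^I(y_0,y_T)\le0 .$$
All constraints have finitely many components, and $\Phi:=(\Phi^E,\Phi^I)$.

A feasible $(\bar u,\bar y)$ is a *weak minimum* iff it is optimal among feasible pairs uniformly close to it. It is a *Pontryagin minimum* iff for every $R>\|\bar u\|_\infty$ there is $\varepsilon>0$ such that it is optimal among feasible pairs with $\|u\|_\infty\le R$ and $\|u-\bar u\|_1+\|y-\bar y\|_\infty\le\varepsilon$.

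### 2.2. Definitions and assumptions

We follow [4]. Fix a feasible $(\bar u,\bar y)$. Derivatives without arguments are evaluated along it, and $D$ does not act on time.

A function is *uniformly quasi-$C^k$* iff it is measurable in $t$, is $C^k$ in $(u,y)$, and its derivatives of order at most $k$ are bounded and uniformly continuous on compact sets, uniformly for a.a. $t$. A *linearized trajectory* is a pair $(v,z)\in L^2\times W^{1,2}$ with $\dot z=Df(v,z)$.

Set $g_i^{(0)}:=g_i$ and $g_i^{(j+1)}:=D_tg_i^{(j)}+D_yg_i^{(j)}f$. The *order* $q_i$ is the first $j$ for which $g_i^{(j)}$ depends on $u$. Let $\mathcal T_i$ be the set of isolated zeros of $t\mapsto g_i(t,\bar y_t)$ if $q_i\ge2$, and the empty set otherwise. Let $\Delta_i$ be the set of the remaining zeros.

*Assumption 1.* The functions $f,c,g$ are uniformly quasi-$C^1$, $g$ is continuous, and $\phi,\Phi$ are $C^1$.

*Assumption 2 (inward condition).* For some $\gamma>0$ and $\bar v\in L^\infty$, we have $c(t,\bar u_t,\bar y_t)+D_uc\,\bar v_t\le-\gamma$ a.e.

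*Assumption 3.* The functions $f,g$ are $C^\infty$, $c$ is uniformly quasi-$C^2$, and $\phi,\Phi$ are $C^2$.

*Assumption 4.* Each $q_i$ is finite, and $\Delta_i$ has finitely many components. The set $\mathcal T_i$ is a finite subset of $(0,T)$. Near each of its points, $\frac{d^2}{dt^2}g_i(t,\bar y_t)$ exists, and at that point it is continuous and negative.

*Assumption 5.* For some $\delta,\varepsilon>0$, the map $(v,z)\mapsto(Dc(v,z),Dg\,z)$, followed by restriction, sends the linearized trajectories onto
$$\prod_iL^2(\{t:c_i(t,\bar u_t,\bar y_t)\ge-\delta\})\times\prod_iW^{q_i,2}(\{t:\operatorname{dist}(t,\Delta_i)\le\varepsilon\}).$$

A *Lagrange multiplier* is a nonzero $\lambda=(\beta,\Psi,\nu,\mu)$ with the following properties. Here $\beta\in\mathbb R$, $\Psi=(\Psi^E,\Psi^I)$ is a row vector, $\nu\in L^\infty$, and $\mu$ is a finite vector measure. The components $\beta,\Psi^I,\nu,\mu$ are nonnegative, and the last three vanish where the corresponding constraints $\Phi^I,c,g$ are inactive. Finally, there is a costate $p=p^\lambda$ of bounded variation such that
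$$-dp=(pD_yf+\nu D_yc)\,dt+d\mu\,Dg,\qquad (-p_0,p_T)=D(\beta\phi+\Psi\Phi),\qquad pD_uf+\nu D_uc=0 .$$
The multiplier is *normal* iff $\beta>0$.

Given sets $V(t)\subset\mathbb R^m$, let $\Lambda[V]$ be the set of Lagrange multipliers such that, for a.a. $t$,
$$p_tf(t,\bar u_t,\bar y_t)\le p_tf(t,u,\bar y_t)\qquad\text{for all }u\in V(t).\tag{2.1}$$

The *strict critical cone* $C_2^S$ consists of the linearized trajectories satisfying two requirements:

- The linearizations of $\phi$, of the active components of $\Phi^I$, and of $g_i$ on $\mathcal T_i$ are nonpositive.
- The linearizations of $\Phi^E$, of $c_i$ on its active set, and of $g_i$ on $\Delta_i$ vanish.

The quadratic form is
$$\begin{aligned}\Omega[\lambda](v,z):={}&\int_0^T(pD^2f+\nu D^2c)(v,z)^2dt+D^2(\beta\phi+\Psi\Phi)(z_0,z_T)^2\\&+\int_{[0,T]}d\mu\,D^2g(z)^2-\sum_i\sum_{\tau\in\mathcal T_i}\mu_i(\{\tau\})\frac{(Dg_i^{(1)}(\tau,\bar y_\tau)z_\tau)^2}{g_i^{(2)}(\tau,\bar u_\tau,\bar y_\tau)} .\end{aligned}$$

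We study the following two conditions on $V$.

**(C1)** The set $\Lambda[V]$ is nonempty.

**(C2)** For each $(v,z)\in C_2^S$, some $\lambda\in\Lambda[V]$ satisfies $\Omega[\lambda](v,z)\ge0$.

**Theorem 2.1** ([4, Theorems 3.1 and 4.9]). *At a Pontryagin minimum, and for $V=U$, (C1) holds under Assumptions 1–2 and (C2) holds under Assumptions 1–5.*

Let $\|\lambda\|$ be the sum of the absolute values, or total masses, of the scalar components of $\lambda$. Let $\Lambda_1$ be the set of Lagrange multipliers with $\|\lambda\|=1$.

**Lemma 2.2** ([4, Lemma 2.3, proof of Lemma 3.5, and section 4.2.2]). *Under Assumptions 1–2, $\Lambda_1$ is weakly$^*$ compact, and $\lambda\mapsto p^\lambda\in L^\infty$ is bounded and weakly$^*$ continuous on it. Under Assumptions 1–5, each function $\lambda\mapsto\Omega[\lambda](v,z)$ is weakly$^*$ continuous on $\Lambda_1$.*

### 2.3. The lower semicontinuous core

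**Definition 2.3.** *The core $F^\circ$ of a closed-valued mapping $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is the union of all l.s.c. mappings $G$ such that $G(y)\subset F(y)$ for all $y$.*

Unions and pointwise closures preserve lower semicontinuity. Hence $F^\circ$ is l.s.c. and has closed values. We set
$$F_t(y):=\{u:c(t,u,y)\le0\},\qquad U^\circ(t):=F_t^\circ(\bar y_t),$$
and omit $t$ when $c$ is autonomous. Since $y\mapsto\{u:c(t,u,y)<0\}$ is l.s.c.,
$$U(t)\subset U^\circ(t)\subset F_t(\bar y_t).$$
Both inclusions can be strict; see Appendix C.

**Definition 2.4.** *Let $c=c(u,y)$ be of class $C^2$. A problem of the form $(P)$ is built on $c$ iff its state consists of $y$ and finitely many additional variables, and its mixed constraint is $c(u,y)\le0$.*

*A mapping $G:\mathbb R^n\rightrightarrows\mathbb R^m$ is valid at order one iff (C1) holds with $V(t)=G(\bar y_t)$ at every Pontryagin minimum, satisfying Assumptions 1–2, of every problem built on $c$. Validity at order two is defined in the same way with (C2) and Assumptions 1–5.*

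Thus [4] shows that $y\mapsto\operatorname{cl}\{u:c(u,y)<0\}$ is always valid at both orders, and that $F$ need not be.

## 3. Counterexamples outside the core

### 3.1. Statement

**Theorem 3.1.** *Let $c=c(u,y)$ be of class $C^2$, let $c(\bar u,\bar y)<0$ at a point $(\bar u,\bar y)\in\mathbb R^m\times\mathbb R^n$, and let $u^*\notin F^\circ(\bar y)$. For every $T>0$, there are two problems built on $c$, with autonomous $C^\infty$ dynamics, polynomial endpoint data, and no pure state constraint, that have the following properties.*

*Each has a unique global minimum. This minimum is constant in time, with $u=\bar u$ and $y=\bar y$. It satisfies Assumptions 1–5, and all its Lagrange multipliers are normal. Moreover:*

(i) *The first problem has $m+3$ additional state variables. Its multiplier is unique up to a positive factor, and violates (2.1) at $u^*$ for every $t$.*

(ii) *The second has $m+5$ additional state variables. Some multiplier satisfies (2.1) on all of $\mathbb R^m$. However, there is $(v,z)\in C_2^S$ such that $\Omega[\lambda](v,z)<0$ for every multiplier satisfying (2.1) at $u^*$.*

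**Corollary 3.2.** *For $c=c(u,y)$ of class $C^2$, the following are equivalent:*

(a) *$G$ is valid at order one;*

(b) *$G$ is valid at order two;*

(c) *$G(y)\subset F^\circ(y)$ at every $y$ for which $c(\cdot,y)<0$ has a solution.*

*Proof.* By Theorem 3.1, each of (a) and (b) implies (c). Under Assumption 2, $c(\bar u_t+\varepsilon\bar v_t,\bar y_t)<0$ a.e. for small $\varepsilon>0$. Also, $F^\circ$ remains l.s.c. as a mapping of the enlarged state. Hence (c) implies (a) and (b) by Theorem 4.1 below. ∎

Theorem 3.1 comes from a nonexistence result for one fixed control system. Set
$$d:=m+2,\qquad h(u):=(1,u,|u|^2)\in\mathbb R^d,$$
and let $s(w)$ be the first coordinate of $w\in\mathbb R^d$.

**Theorem 3.3.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have closed values, and let $u^*\notin F^\circ(\bar y)$. There are a closed ball $K$ of positive radius centered at $u^*$ and a map $Y\in C^\infty(\mathbb R^d;\mathbb R^n)$ with $Y(0)=\bar y$, such that*
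$$\dot w_t=h(u_t),\qquad u_t\in K\cap F(Y(w_t))\quad\text{a.e.},\qquad w_0=0\tag{3.1}$$
*has no Lipschitz solution on any interval $[0,t_1]$ with $t_1>0$.*

*Remark 3.4.* This property characterizes the complement of the core. If $u^*\in F^\circ(\bar y)$, then for any such $K$ and $Y$, the mapping
$$w\mapsto h\big(\operatorname{cl}(F^\circ(Y(w))\cap\operatorname{int}K)\big)$$
is l.s.c. and bounded, with nonempty compact values near $0$. Differential inclusions with such right-hand sides have local solutions [5, 17], so (3.1) has one.

### 3.2. Avoidable sets

In this section, $F$ has closed values, $B:=\bar B(u^*,1)$, and $L:=\max_B|h|\ge1$.

Given $Y\in C^\infty(\mathbb R^d;\mathbb R^n)$, a *$Y$-path* is a pair $(u,w)$ on a compact interval, with $w$ Lipschitz, such that
$$\dot w_t=h(u_t),\qquad u_t\in B\cap F(Y(w_t))\qquad\text{a.e.}$$
Its *time in* a set $K\subset\mathbb R^m$ is $\operatorname{meas}\{t:u_t\in K\}$.

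**Definition 3.5.** *A compact set $K\subset\mathbb R^m$ is avoidable at $y$ iff, for all $\varepsilon>0$ and $r\in\mathbb N$, there is a smooth $Y$ with $\|Y-y\|_{C^r}\le\varepsilon$ such that every $Y$-path has time at most $\varepsilon$ in $K$.*

Three facts follow from the definition:

- Compact subsets of avoidable sets are avoidable.
- A compact set disjoint from $F(y)$ is avoidable at $y$, by taking $Y\equiv y$.
- The set of points at which a given $K$ is avoidable is closed.

The difficulty is to avoid several sets at once. Each requires its own map $Y$, and only one of these maps can be used at any point of $\mathbb R^d$.

#### 3.2.1. Gluing and time sharing

**Lemma 3.6.** *Let $(C_i)_{i\ge1}$ be closed subsets of $\mathbb R^d$, each at positive distance from the union of the others. Let $K_i$ be avoidable at $y$, and let $\varepsilon_i>0$. For all $\varepsilon>0$ and $r\in\mathbb N$, there is a smooth $Y$ with $\|Y-y\|_{C^r}\le\varepsilon$ such that, for every $i$:*

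(i) *$|Y-y|\le\varepsilon_i$ on $C_i$;*

(ii) *a $Y$-path whose state stays in $C_i$ has time at most $\varepsilon_i$ in $K_i$.*

*Proof.* Let $d_i\in(0,1]$ be a lower bound for the distance from $C_i$ to the other sets. Mollification gives a smooth $\varphi_i$, with bounded derivatives of every order, that equals $1$ on $C_i$ and is supported within distance $d_i/3$ of $C_i$. These supports are pairwise disjoint.

By Definition 3.5, we can choose $Y_i$ so that every $Y_i$-path has time at most $\varepsilon_i$ in $K_i$ and
$$\|\varphi_i(Y_i-y)\|_{C^{r+i}}\le2^{-i}\min(\varepsilon,\varepsilon_i).$$
Then $Y:=y+\sum_i\varphi_i(Y_i-y)$ is smooth, satisfies the required bounds, and equals $Y_i$ on $C_i$. ∎

The next lemma makes finitely many maps take turns on an open set. The turns become shorter near its boundary.

**Lemma 3.7.** *Let $K_1,\dots,K_k$ be avoidable at $y$, let $O\subset\mathbb R^d$ be open, and let $\varepsilon\in(0,1)$ and $r\in\mathbb N$. Set*
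$$\delta(w):=\min\{\varepsilon,\operatorname{dist}(w,\mathbb R^d\setminus O)\}.$$
*There are a smooth $Y$ with $\|Y-y\|_{C^r}\le\varepsilon$ and a function $\tau$ on $O$ with $\delta/(4L)\le\tau\le\delta/(2L)$, with the following property. Suppose a $Y$-path is defined on an interval $J$ having an endpoint $t$ such that $w_t\in O$ and $\operatorname{meas}J=\tau(w_t)$. Then*
$$\operatorname{meas}\{t'\in J:u_{t'}\notin K_j\}\ge\frac{\operatorname{meas}J}{64k},\qquad 1\le j\le k.\tag{3.2}$$

*Proof.* For $l\ge1$, let $\tau_l:=2^{-l-1}/L$. Set $\tau(w):=\tau_l$ when $2^{-l}<\delta(w)\le2^{1-l}$. Choose disjoint closed intervals $I_1,\dots,I_k\subset(\frac1{16},\frac18)$ of length $1/(32k)$, and define
$$C_{l,j}:=\{w:\ 2^{-l-1}\le\delta(w)\le2^{2-l},\ \ s(w)/\tau_l\in I_j+\mathbb Z\}.$$

We check that each $C_{l,j}$ is at positive distance from the union of the others. If $|l-l'|\ge4$, the distance to $C_{l',j'}$ is at least $2^{-l-2}$, since $\delta$ is 1-Lipschitz. Only finitely many other pairs $(l',j')$ remain. For these, the sets $\tau_l(I_j+\mathbb Z)$ and $\tau_{l'}(I_{j'}+\mathbb Z)$ are disjoint, because
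$$2^i\left((\tfrac1{16},\tfrac18)+\mathbb Z\right)\subset(\tfrac18,1)+\mathbb Z\qquad\text{for }i=1,2,3 .$$
They are closed and have a common period, so their distance is positive.

Apply Lemma 3.6, assigning to $C_{l,j}$ the set $K_j$ and the tolerance $\tau_l/(128k)$. Let $J$ be as in the statement, with $\tau(w_t)=\tau_l$. On $J$, the state stays within $2^{-l-1}$ of $w_t$, so $\delta(w)$ stays in $[2^{-l-1},2^{2-l}]$. Meanwhile $s(w)$ increases at unit speed.

Therefore the times at which $w\in C_{l,j}$ form at most two intervals, of total length $\tau_l/(32k)$. On each of them, the time in $K_j$ is at most $\tau_l/(128k)$. This proves (3.2). ∎

#### 3.2.2. A union property

Lemma 3.7 excludes each $K_j$ for only a small fraction of the time. This is enough to keep the control from concentrating near any point of the sets' interiors while $w\in O$. We take for $O$ a dense union of thin slabs. These act as one-way barriers, and density propagates their effect to almost every instant outside $O$.

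The use of thin dense sets to propagate a slope bound is familiar from eikonal equations with discontinuous coefficients. The map $h$ is the classical lifting that turns balls into half-spaces.

**Proposition 3.8.** *Let a compact set $K$ be covered by the interiors of sets $K_1,\dots,K_k$ that are avoidable at $y$. Then $K$ is avoidable at $y$.*

*Proof.* (a) *Choice of $Y$.* Choose $\rho>0$ such that each ball $\bar B(a,\rho)$ with $a\in K$ lies in some $K_j$. Set $\alpha:=\rho^2/(128k)$. Choose a finite set $A\subset K$ such that every $u\in K$ satisfies $|u-a|^2<\alpha$ for some $a\in A$. For $a\in A$, let $\ell_a$ be the linear form on $\mathbb R^d$ with
$$\ell_a(h(u))=\alpha-|u-a|^2 .$$

Fix $\varepsilon\in(0,1)$ and $r\in\mathbb N$. Let $S\subset\mathbb R$ be open and dense, with $\operatorname{card}(A)\operatorname{meas}S\le\alpha\varepsilon$. Take $Y$ and $\tau$ from Lemma 3.7 for
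$$O:=\bigcup_{a\in A}\ell_a^{-1}(S).$$
We show that any $Y$-path $(u,w)$, defined on an interval $I$, has time at most $3\varepsilon$ in $K$.

(b) *Decomposition into steps.* Call an interval $J\subset I$ as in Lemma 3.7 a *step*. During a step based at $t$, the state stays in $\bar B(w_t,\delta(w_t)/2)\subset O$. Applying (3.2) to a set $K_j$ containing $\bar B(a,\rho)$ gives
$$\frac1{\operatorname{meas}J}\int_J\ell_a(\dot w)\,dt\le\alpha-\frac{\rho^2}{64k}=-\alpha\qquad\text{for all }a\in A.\tag{3.3}$$

In each component of $\{t\in I:w_t\in O\}$, choose a point and take consecutive steps from it, both forward and backward.

If infinitely many steps are taken in one direction, their lengths tend to zero. Since $\tau\ge\delta/(4L)$, they converge to a time at which $w\notin O$. They therefore exhaust that side of the component.

Otherwise, the procedure stops because the next step would leave $I$. The remaining end of $I$ then has length less than $\varepsilon$ and belongs to the same component.

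Discard these ends. There are at most two, so this removes a time of at most $2\varepsilon$. If the remaining interval is a point, we are done. Otherwise, on that interval, $\{t:w_t\in O\}$ is a countable union of nonoverlapping steps.

(c) *The barriers.* Define $\tilde w$ by interpolating $w$ affinely on each step, and set $\tilde w=w$ elsewhere. This function is Lipschitz. By convexity of balls, $\tilde w_t\in O$ during steps, while $\tilde w_t=w_t\notin O$ at all other times.

Fix $a\in A$ and set $x_t:=\ell_a(\tilde w_t)$. By (3.3), $\dot x_t\le-\alpha$ a.e. on $\{t:x_t\in S\}$. Hence, for $t_1<t_2$,
$$\int_{x_{t_1}}^{x_{t_2}}\mathbf 1_S(\xi)\,d\xi=\int_{t_1}^{t_2}\mathbf 1_S(x_t)\dot x_t\,dt\le-\alpha\operatorname{meas}\{t\in[t_1,t_2]:x_t\in S\}.\tag{3.4}$$
The substitution is justified by approximating $\mathbf 1_S$ from below with continuous functions.

Inequality (3.4) has two consequences. First, $\operatorname{meas}\{t:x_t\in S\}\le\operatorname{meas}(S)/\alpha$. Summing over $a\in A$, the steps have total length at most $\varepsilon$. Second, $x$ is nonincreasing. Indeed, $x_{t_2}>x_{t_1}$ would make the left side positive, since $S$ is open and dense.

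Outside the steps we have $\tilde w=w$, so their derivatives agree a.e. there. At almost every such time,
$$\alpha-|u_t-a|^2=\frac{d}{dt}\ell_a(\tilde w_t)\le0\qquad\text{for all }a\in A .$$
By the choice of $A$, this implies $u_t\notin K$. The total time in $K$ is therefore at most $3\varepsilon$. ∎

*Proof of Theorem 3.3.* Let $G(y)$ be the set of $u\in\mathbb R^m$ having no compact neighborhood avoidable at $y$. Since $F(y)$ is closed, $G(y)\subset F(y)$.

We claim that $G$ is l.s.c. Otherwise there are $u\in G(y)$, $\rho>0$, and $y^l\to y$ such that $G(y^l)\cap\bar B(u,\rho)=\emptyset$. By compactness and Proposition 3.8, $\bar B(u,\rho)$ is avoidable at each $y^l$. It is then avoidable at $y$, contradicting $u\in G(y)$.

Thus $G\subset F^\circ$, and $u^*\notin G(\bar y)$. Some closed ball $K\subset B$ of positive radius, centered at $u^*$, is therefore avoidable at $\bar y$. Apply Lemma 3.6 with
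$$C_i:=\{w:2\cdot4^{-i}\le s(w)\le3\cdot4^{-i}\},\qquad K_i:=K,\qquad\varepsilon_i:=4^{-i}/2 .$$
By part (i) of that lemma and continuity, $Y(0)=\bar y$.

A solution of (3.1) would satisfy $s(w_t)=t$. For large $i$, it would stay in $C_i$ during an interval of length $4^{-i}$, with $u_t\in K$ a.e. This contradicts part (ii). ∎

### 3.3. Proof of Theorem 3.1

Take $K$ and $Y$ from Theorem 3.3. Since $\bar u\in F^\circ(\bar y)$, we have $\bar u\ne u^*$, and we may shrink $K$ so that $\bar u\notin K$. Choose a smooth $\chi_0:\mathbb R^m\to[0,1]$, supported in $K$, with $\chi_0(u^*)=1$. Set $\chi(u):=2|u-\bar u|^2\chi_0(u)$, and consider
$$\dot y=\chi(u)DY(w)h(u),\qquad\dot w=\chi(u)h(u),\qquad\dot e=|u-\bar u|^2,\tag{3.5}$$
with $(y_0,w_0,e_0)=(\bar y,0,0)$ and $c(u_t,y_t)\le0$ a.e.

We claim that every feasible trajectory has $w\equiv0$. First, $y_t=Y(w_t)$ and $s(w_t)=\int_0^t\chi(u)\,dt'$. Suppose that $s(w_T)>0$, and define
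$$\vartheta(x):=\min\{t:s(w_t)=x\},\qquad 0\le x\le s(w_T).$$
This strictly increasing map sends the Lebesgue measure to $\chi(u_t)\,dt$. Taking a Borel representative of $u$, we obtain
$$w_{\vartheta(x)}=\int_0^xh(u_{\vartheta(x')})\,dx',\qquad u_{\vartheta(x)}\in K\cap F(Y(w_{\vartheta(x)}))\quad\text{for a.a. }x .$$
This is a solution of (3.1), which is impossible. Hence $\chi(u_t)=0$ a.e., so that $w\equiv0$ and $y\equiv\bar y$.

(i) Minimize $e_T-s(w_T)$. On feasible trajectories this cost equals $\|u-\bar u\|_2^2$, so $u\equiv\bar u$ gives the unique global minimum. The mixed constraint is inactive there, and Assumptions 1–5 hold.

For any multiplier, $\nu=0$. The costate is constant, because the right side of (3.5) vanishes for all states when $u=\bar u$. The costate thus equals $\beta$ times the gradient of the cost, and it determines $\Psi^E$. So $\beta>0$, and the multiplier is unique up to scaling. Its Hamiltonian is
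$$\beta|u-\bar u|^2(1-2\chi_0(u)).$$
This is stationary and zero at $\bar u$, and negative at $u^*$.

(ii) Add two constant states $b,\theta$ with free initial values. Minimize $\theta$ subject to
$$e_T-s(w_T)+b^2\le\theta,\qquad e_T-2b^2\le\theta .$$
Feasibility implies $\theta\ge\|u-\bar u\|_2^2+b^2$. The unique global minimum is therefore $u\equiv\bar u$, $b=\theta=0$, and Assumptions 1–5 hold again.

The costate conditions for $\theta$ say that the multipliers of the two inequalities sum to $\beta$. As in (i), they determine all other components. Hence $\beta>0$. For $\beta=1$, they are $(\psi,1-\psi)$ with any $\psi\in[0,1]$, and the Hamiltonian is
$$|u-\bar u|^2(1-2\psi\chi_0(u)).$$
Thus (2.1) holds on $\mathbb R^m$ if $\psi\le\frac12$, and fails at $u^*$ if $\psi>\frac12$.

Let $v=0$, and let $z$ be the constant unit vector in the coordinate $b$. Then $(v,z)\in C_2^S$, and
$$\Omega[\lambda](v,z)=2\psi-4(1-\psi)\le-1\qquad\text{whenever }\psi\le\tfrac12 .$$
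This completes the proof. ∎

## 4. First- and second-order conditions on the core

### 4.1. Statement

We return to the general problem $(P)$, in which $c$ may depend measurably on time.

**Theorem 4.1.** *At a Pontryagin minimum of $(P)$, and for $V=U^\circ$, (C1) holds under Assumptions 1–2 and (C2) holds under Assumptions 1–5.*

A control in $U^\circ(t)$ may have to be changed when the state moves, and no Lipschitz bound on the change is available. We absorb the resulting error by a small penalty on the sliding modes. Theorem 2.1 is then applied to the penalized problem.

### 4.2. Partial relaxation

In this section, $(\bar u,\bar y)$ is a Pontryagin minimum and Assumptions 1–2 hold. We use the measurable selection and projection theorems [8, Theorems III.22–III.23]. The required measurability of $F_t^\circ(y)$ is proved in Lemma A.1.

**Definition 4.2.** *A mode is a control $\hat u\in L^\infty$ together with a measurable set $E\subset[0,T]$, such that $\hat u=\bar u$ outside $E$ and*
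$$\sup_{t\in E}\ \sup_{|y-\bar y_t|\le\delta}\operatorname{dist}(\hat u_t,F_t^\circ(y))\longrightarrow0\qquad\text{as }\delta\downarrow0.\tag{4.1}$$
*Its excess for a Lagrange multiplier $\lambda$ is*
$$W[\lambda](\hat u):=\int_0^Tp_t^\lambda\big(f(t,\hat u_t,\bar y_t)-f(t,\bar u_t,\bar y_t)\big)dt .$$

**Lemma 4.3.** *If $W[\lambda](\hat u)\ge0$ for every mode, then $\lambda\in\Lambda[U^\circ]$.*

*Proof.* Otherwise, there is a measurable selection $\hat u_t\in U^\circ(t)$ that violates (2.1) on a set of positive measure. On this set, the inner supremum in (4.1) is measurable by the projection theorem. It tends to zero for each $t$, by lower semicontinuity.

By Egorov's theorem, there is a subset $E$ of positive measure on which the convergence is uniform and $\hat u$ is bounded. Setting $\hat u=\bar u$ outside $E$ gives a mode with negative excess. ∎

Fix modes $(\bar u^i,E_i)$, $1\le i\le N$. We introduce controls $u^1,\dots,u^N$ and a state $a\in\mathbb R^N$, with
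$$\dot y_t=f(t,u_t,y_t)+\sum_ia_i\big(f(t,u_t^i,y_t)-f(t,u_t,y_t)\big),\qquad\dot a=0.\tag{4.2}$$
The *reference point* is $u=\bar u$, $u^i=\bar u^i$, $y=\bar y$, $a=0$.

Near this point, the solution $y$ is a $C^1$ function of the controls in $L^\infty$ and of $(y_0,a)$. So is $\mathcal E:=\Phi^E(y_0,y_T)$. We call the family of modes *qualified* iff $D_{(u,y_0,a)}\mathcal E$ is onto at the reference point.

Let $\sigma(a):=\sum_ia_i$ and $0<\kappa\le1/(2N)$. Problem $(P_\kappa)$ is to minimize $\phi+\kappa\sigma(a)$ subject to (4.2), $\Phi^E=0$, and
$$c(t,u_t,y_t)\le-\kappa\sigma(a),\quad g(t,y_t)\le-\kappa\sigma(a),\quad\Phi^I\le-\kappa\sigma(a),\quad a_i\ge\kappa\sigma(a).\tag{4.3}$$
The last inequalities are treated as initial constraints. Summing them gives $\sigma(a)\ge0$, and hence $a\ge0$.

**Proposition 4.4.** *If the family of modes is qualified, the reference point is a weak minimum of $(P_\kappa)$.*

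*Proof.* Consider a sequence of feasible points converging uniformly to the reference point. We omit its index and write $\sigma=\sigma(a)$. The symbol $o(\cdot)$ refers to this sequence, and is uniform in the parameters $\xi$ and $x$ below. We must show that eventually
$$\phi(y_0,y_T)+\kappa\sigma\ge\phi(\bar y_0,\bar y_T).\tag{4.4}$$
If $\sigma=0$, then $(u,y)$ is feasible for $(P)$. We may therefore assume $\sigma>0$.

(a) *Corrections of the equality constraints.* Let $R$ be a linear right inverse of $D_{(u,y_0,a)}\mathcal E$ at the reference point. For a constant $\eta>0$ and $|\xi|\le\eta\sigma$, set
$$(u^\xi,y_0^\xi,a^\xi):=(u,y_0,a)+R\xi .$$
Let $y^\xi$ be the corresponding solution of (4.2), with the $u^i$ unchanged. Continuous differentiability gives a constant $C$, independent of $\eta$, such that eventually
$$\|u^\xi-u\|_\infty+\|y^\xi-y\|_\infty+\sum_i|a_i^\xi-a_i|\le C\eta\sigma,\qquad\Phi^E(y_0^\xi,y_T^\xi)=\xi+o(\sigma).\tag{4.5}$$

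Let $C'\ge1$ be a Lipschitz constant of $c,g,\Phi^I,\phi$ near the reference trajectory, for the norms in (4.5). Fix $\eta$ so that $C'C\eta\le\kappa/2$. By (4.3), we then have $a^\xi\ge0$ and, eventually, $\sigma(a^\xi)\le2\sigma<1$.

(b) *Admissible substitutes for the modes.* Let $X$ be the set of continuous paths $x$ with $\|x-y\|_\infty\le\sigma$. By (4.1), there is a positive $\omega=o(1)$ such that
$$Q_t^i(x):=\operatorname{cl}\big(F_t^\circ(x_t)\cap B(\bar u_t^i,\omega)\big)$$
is nonempty for all $x\in X$ and $t\in E_i$. This mapping is measurable in $t$ and l.s.c. in $x$.

Its measurable selections form a nonempty closed subset $\mathcal Q^i(x)$ of $L^1(E_i)$. This set is *decomposable*: it is stable under pasting two elements along a measurable set. If $k\in\mathcal Q^i(x)$ and $x^l\to x$, dominated convergence gives
$$\operatorname{dist}_{L^1}(k,\mathcal Q^i(x^l))=\int_{E_i}\operatorname{dist}(k_t,Q_t^i(x^l))\,dt\to0 .$$
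Hence $\mathcal Q^i$ is l.s.c.

By the theorem of Bressan and Colombo [6, Theorem 3], an l.s.c. mapping from a separable metric space to the nonempty closed decomposable subsets of $L^1$ has a continuous selection. Let $k^i:X\to L^1(E_i)$ be one.

(c) *Chattering.* For an integer $M\ge1$, let $A_i^\xi$ be the set of $t\in[0,T]$ such that the fractional part of $Mt$ lies in
$$\Big[\sum_{j<i}a_j^\xi,\ \sum_{j\le i}a_j^\xi\Big).$$
These sets are disjoint, with total measure at most $2\sigma(T+1)$. Their indicators depend continuously on $\xi$ in $L^1$. As $M\to\infty$,
$$\sup_t\Big|\int_0^t\sum_i(\mathbf 1_{A_i^\xi}-a_i^\xi)\big(f(\cdot,u^i,y^\xi)-f(\cdot,u^\xi,y^\xi)\big)dt'\Big|\longrightarrow0 .$$
The convergence is uniform in $\xi$, because the second factors range over a compact subset of $L^1$. Fix $M$ so that this quantity is at most $\sigma^2$.

Define $\tilde u:=k^i(x)$ on $A_i^\xi\cap E_i$, and $\tilde u:=u^\xi$ elsewhere. On all of $A_i^\xi$ we have $|\tilde u-u^i|=o(1)$, since $\bar u^i=\bar u$ outside $E_i$. Consequently,
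$$y_t^\xi=y_0^\xi+\int_0^tf(\cdot,\tilde u,y^\xi)\,dt'+o(\sigma).$$
By Gronwall's lemma, the original state equation, with control $\tilde u$ and initial value $y_0^\xi$, has a solution $\tilde y$ on $[0,T]$, and
$$\|\tilde y-y^\xi\|_\infty=o(\sigma).\tag{4.6}$$

(d) *Fixed point.* By (4.5) and (4.6), the map
$$(\xi,x)\mapsto\big(\xi-\Phi^E(\tilde y_0,\tilde y_T),\ \tilde y\big)$$
eventually sends $\bar B(0,\eta\sigma)\times X$ into itself. It is continuous, since $\tilde u$ is uniformly bounded and depends continuously on $(\xi,x)$ in $L^1$. Its range is relatively compact, since the paths $\tilde y$ are uniformly Lipschitz. Schauder's theorem gives a fixed point.

At this point, $\Phi^E(\tilde y_0,\tilde y_T)=0$ and $x=\tilde y$. On $A_i^\xi\cap E_i$, the mixed constraint holds because $\tilde u_t\in F_t^\circ(\tilde y_t)$. At all other times, passing from $(u,y)$ to $(\tilde u,\tilde y)$ changes $c$ by at most
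$$C'C\eta\sigma+o(\sigma)\le\kappa\sigma .$$
The same bound holds for $g$ at all times, and for $\Phi^I$ and $\phi$. By (4.3), $(\tilde u,\tilde y)$ is feasible for $(P)$, and its cost is at most $\phi(y_0,y_T)+\kappa\sigma$.

Finally, the controls $\tilde u$ are uniformly bounded, and $\|\tilde u-\bar u\|_1+\|\tilde y-\bar y\|_\infty\to0$. Pontryagin minimality gives (4.4). ∎

### 4.3. Proof of Theorem 4.1

We prove (C2) for a fixed $(v,z)\in C_2^S$. The proof of (C1) is obtained by deleting all references to $\Omega$ and to Assumptions 3–5.

By Lemmas 2.2 and 4.3 and the finite intersection property, it suffices to find, for each finite family of modes, some $\lambda\in\Lambda_1$ with
$$\Omega[\lambda](v,z)\ge0,\qquad W[\lambda](\bar u^i)\ge0,\quad1\le i\le N.\tag{4.7}$$

(a) *The family is not qualified.* Choose $\Psi^E\ne0$ annihilating the range of $D_{(u,y_0,a)}\mathcal E$, and set $\lambda:=(0,(\Psi^E,0),0,0)$. Let $p$ solve the costate equation with its terminal condition. Integration by parts gives, for every direction $(v',z',a')$,
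$$0=(p_0+\Psi^ED_{y_0}\Phi^E)z'+\int_0^TpD_uf\,v'\,dt+\sum_ia_i'\int_0^Tp\big(f(\cdot,\bar u^i,\bar y)-f(\cdot,\bar u,\bar y)\big)dt .$$
Thus $\lambda$ and $-\lambda$ are Lagrange multipliers, and the $N$ excesses vanish. Since $\Omega$ is linear in $\lambda$, one of the two satisfies (4.7) after normalization.

(b) *The family is qualified.* Add to $(P_\kappa)$ the mixed constraint
$$|u_t-\bar u_t|^2+\sum_i|u_t^i-\bar u_t^i|^2\le\varepsilon^2,$$
which is uniformly inactive at the reference point. For small $\varepsilon>0$, Proposition 4.4 shows that the reference point is now a Pontryagin minimum.

Assumptions 1–3 are inherited. For $1\le j\le q_l$, the $j$th derived function of the $l$th state constraint of $(P_\kappa)$ is
$$g_l^{(j)}(t,u,y)+\sum_ia_i\big(g_l^{(j)}(t,u^i,y)-g_l^{(j)}(t,u,y)\big).$$
This reduces to $g_l^{(j)}$ when $j<q_l$ or $a=0$. The orders and contact sets are therefore unchanged, and Assumption 4 holds. Assumption 5 follows by taking $\delta<\varepsilon^2$ and using only directions whose $a$-component is zero.

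Extend $(v,z)$ by zero in the new variables. This is a strict critical direction, so Theorem 2.1 gives a multiplier $(\lambda,\gamma)$ whose quadratic form is nonnegative on it. Here $\gamma\in\mathbb R_+^N$ corresponds to the constraints $a_i\ge\kappa\sigma(a)$.

At $a=0$, the equations for the $y$-costate and for stationarity in $u$ are those of $(P)$. The value of the quadratic form is $\Omega[\lambda](v,z)$. Integrating the costate equation for $a_i$ gives
$$\gamma_i=W[\lambda](\bar u^i)+\kappa\Big(M_\lambda+\sum_j\gamma_j\Big),\tag{4.8}$$
where $M_\lambda\le\|\lambda\|$ is the total mass of $(\beta,\Psi^I,\nu,\mu)$, and $W[0]:=0$.

Sum (4.8) over $i$, and use $N\kappa\le\frac12$ and Lemma 2.2. We obtain $\sum_j\gamma_j\le C\|\lambda\|$, with $C$ independent of $\kappa$. Hence $\lambda\ne0$, and we may normalize so that $\lambda\in\Lambda_1$. Then (4.8) yields
$$W[\lambda](\bar u^i)\ge-(1+C)\kappa .$$
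By Lemma 2.2, a cluster point as $\kappa\downarrow0$ satisfies (4.7). ∎

*Remark 4.5.* Corollary 3.2 concerns sets that work for all problems built on a given autonomous constraint. A larger set may work for a particular problem. Our counterexamples use additional states and nonanalytic dynamics. We have not determined the largest set for a prescribed state dimension, for analytic dynamics, or along a prescribed nonconstant trajectory.

## Appendix A. Measurability of the core

After a change on a null set of times, $c(t,\cdot,\cdot)$ is continuous for every $t$.

**Lemma A.1.** *For every open $V\subset\mathbb R^m$, the set $\{(t,y):F_t^\circ(y)\cap V\ne\emptyset\}$ is Lebesgue$\,\otimes\,$Borel measurable.*

*Proof.* Let $(B_i)$ and $(D_j)$ enumerate the rational open balls of $\mathbb R^m$ and $\mathbb R^n$. Write $i'\prec i$ if $\operatorname{cl}B_{i'}\subset B_i$ and the radius of $B_{i'}$ is at most half that of $B_i$.

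For $\omega\subset\mathbb N^2$, set $O_i(\omega):=\bigcup_{(i,j)\in\omega}D_j$. Call $\omega$ a *code at $t$* if, for each $(i,j)\in\omega$,
$$\operatorname{cl}D_j\subset\bigcup_{i'\prec i}O_{i'}(\omega),\qquad\max_{y\in\operatorname{cl}D_j}\ \min_{u\in\operatorname{cl}B_i}\ \max_lc_l(t,u,y)\le0 .$$
By compactness, the first condition is open in $\omega\in\{0,1\}^{\mathbb N^2}$. The second is measurable in $t$. By the projection theorem, the set $T_{ij}$ of times having a code that contains $(i,j)$ is measurable. It remains to prove that
$$\{(t,y):F_t^\circ(y)\cap B_i\ne\emptyset\}=\bigcup_jT_{ij}\times D_j .$$

For the inclusion $\subset$, take all pairs $(i,j)$ such that $F_t^\circ(y)$ meets $B_i$ for every $y\in\operatorname{cl}D_j$. By lower semicontinuity, they form a code, with $O_i=\{y:F_t^\circ(y)\cap B_i\ne\emptyset\}$.

Conversely, let $\omega$ be a code at $t$. Let $G(y)$ consist of the points $\bigcap_lB_{i_l}$ for all chains $i_1\succ i_2\succ\cdots$ with $y\in\bigcap_lO_{i_l}(\omega)$. The second condition and the closedness of $F_t(y)$ give $G\subset F_t$. By the first condition, $G(y)$ meets $B_i$ whenever $y\in O_i(\omega)$. Every point of $G(y)$ lies in arbitrarily small balls $B_i$ of this kind. So $G$ is l.s.c., and $G\subset F_t^\circ$. ∎

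## Appendix B. Complexity of the core

Following Brown [7], define the derived mappings by $F^{(0)}:=F$ and
$$F^{(k+1)}(y):=\{u\in F^{(k)}(y):\ \operatorname{dist}(u,F^{(k)}(y'))\to0\text{ as }y'\to y\}.$$
They have closed values and contain $F^\circ$.

**Proposition B.1.**

(i) *If $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed values and a semialgebraic graph, then $F^\circ=F^{(n)}$.*

(ii) *For each $n\ge1$, there is an autonomous $C^\infty$ constraint, with $m=n$ and $F$ semialgebraic, for which $F^{(n-1)}$ is valid at neither order.*

(iii) *For $m=n=1$, the set of $c\in C^\infty(\mathbb R^2)$ such that $c(-3,0)<0$ and $0\in F^\circ(0)$ is not Borel.*

*Proof.* (i) All $F^{(k)}$ are semialgebraic. We use the following result of Daniilidis and Pang [10]: a closed-valued semialgebraic mapping on a semialgebraic set is continuous, relative to that set, outside a subset of smaller dimension.

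Let $Z_k$ be the closure of $\{y:F^{(k+1)}(y)\ne F^{(k)}(y)\}$. Then $\dim Z_0<n$. Outside $Z_k$, the mapping $F^{(k+1)}=F^{(k)}$ is l.s.c. At a point of $Z_k$, the definition of $F^{(k+1)}$ ensures its lower semicontinuity along sequences outside $Z_k$. So $F^{(k+1)}$ can fail to be l.s.c. only where its restriction to $Z_k$ does.

It follows that $\dim Z_{k+1}<\dim Z_k$ whenever $Z_k\ne\emptyset$. Hence $Z_n=\emptyset$, and $F^{(n)}$ is l.s.c.

For (ii) and (iii), we convert a closed set $\Gamma\subset\{u_1\ge-1\}$ of the $(u,y)$-space into a constraint. For each rational open ball $B_i$ of that space, fix a smooth $\varphi_i\ge0$, positive exactly on $B_i$, with $\|\varphi_i\|_{C^i}\le2^{-i}$. Fix also a smooth $\varphi\ge0$, positive exactly on $\{u_1<-2\}$. Set
$$c_\Gamma:=-\varphi+\sum_{B_i\subset\{u_1>-2\}\setminus\Gamma}\varphi_i .$$
Then $\{c_\Gamma\le0\}=\Gamma\cup\{u_1\le-2\}$, and every state has a strictly admissible control. In $\{u_1>-2\}$, the core and the derived mappings are those of $\Gamma$.

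(ii) Define $\Sigma_k:\mathbb R^k\rightrightarrows\mathbb R^k$ by
$$\Sigma_1(x):=\{\epsilon\in\{\pm1\}:\epsilon x\ge0\},\qquad\Sigma_{k+1}(x,y):=\bigcup_{\epsilon=\pm1}\{\epsilon\}\times(\epsilon x)_+\Sigma_k(y).$$
These mappings are locally bounded and have closed semialgebraic graphs. We claim that $\Sigma_k^{(k-1)}$ has nonempty values everywhere, while $\Sigma_k^{(k)}(0)=\emptyset$. This is clear for $k=1$.

Assume it for $k$, and consider the branch $(\epsilon x)_+\Sigma_k(y)$. Its $j$th derived mapping is $\epsilon x\,\Sigma_k^{(j)}(y)$ where $\epsilon x>0$, and $\{0\}$ where $\epsilon x<0$. By induction on $j$, it is also $\{0\}$ at $x=0$ for $j\le k$. For $j=k+1$ it is empty at the origin, since $\Sigma_k^{(k)}(0)=\emptyset$. As one of the two branches always has $\epsilon x\le0$, the claim follows for $k+1$.

Take $c_\Gamma$ for the graph $\Gamma$ of $\Sigma_n$, and apply Corollary 3.2.

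(iii) Work in the plane with coordinates $(y,u)$. For $k\ge1$, let $I_k:=[4^{-k},2\cdot4^{-k}]$, and let $I_k'$ be its open middle half. Set
$$S:=\Big((-1,1)\setminus\bigcup_k\operatorname{cl}I_k'\Big)\times\{0\}.$$
Choose pairwise disjoint nondegenerate closed intervals $J_{k,j}^\pm\subset I_k$ for $1\le j\le k$. Let $A_{k,j}^\pm$ be a coordinatewise affine map of $[-1,1]^2$ onto $I_k\times J_{k,j}^\pm$. Take it increasing in $y$ for the sign $+$, and decreasing for the sign $-$.

Let $\Theta$ be a nonempty tree of finite sequences of positive integers. Let $\Gamma_\Theta$ be the closure of the union of the sets
$$A_{k_1,j_1}^{\pm}\circ\dots\circ A_{k_r,j_r}^{\pm}(S),\qquad(j_1,\dots,j_r)\in\Theta,\quad r\ge0,\quad k_i\ge j_i,\tag{B.1}$$
over all choices of signs. Let $F_\Theta$ be the mapping with this graph.

Suppose that $\Theta$ has no infinite branch. We show by induction on its rank that $F_\Theta^\circ(0)=\emptyset$. Above $I_k'$, the graph consists of finitely many separated affine copies of the graphs associated with immediate subtrees. By induction, the core is empty at the midpoint of $I_k$. These midpoints tend to $0$, and the domain of an l.s.c. mapping is open. Hence the core is empty at $0$.

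Suppose instead that $(j_1,j_2,\dots)$ is an infinite branch. Let $G$ be the mapping whose graph is the union of the sets (B.1) along this branch. For $k\ge j_1$, the projections of $A_{k,j_1}^+(S)$ and $A_{k,j_1}^-(S)$ cover the interior of $I_k$. Hence $\operatorname{dist}(0,G(y))\to0$ as $y\to0$.

The same argument applies at every image of the origin. Every other point of the graph is interior to a horizontal segment of it. So $G$ is l.s.c., and $0\in F_\Theta^\circ(0)$.

Finally, $\Theta\mapsto c_{\Gamma_\Theta}$ is Borel, because it is an open condition on $\Theta$ that $\Gamma_\Theta$ meet a given open ball. The set of trees with an infinite branch is not Borel [15, section 27.A]. This proves (iii). ∎

## Appendix C. Two polynomial examples

In both examples, $m=1$, $n=2$, and the reference pair is $(\bar u,\bar y)=(-1,0)$. In both, $U(t)=(-\infty,0]$ and $F(0)=(-\infty,0]\cup\{1\}$.

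*Example C.1.* Let $c:=uP^2$, with $P:=(u-1)^3-y_1(u-1)-y_2$. The zeros at which $P(\cdot,y)$ changes sign form an l.s.c. mapping, so $1\in F^\circ(0)$. Theorem 4.1 therefore applies on all of $F(0)$, although $u=1$ is isolated in $F(0)$ and $Dc$ vanishes there.

*Example C.2.* Let $P:=(u-1)^2-y_1^2$, and take
$$c_1:=uP^2,\qquad c_2:=uP^2-u^2(u-1)y_2 .$$
For $|y|\le\frac12$ and $u<0$, we have $P^2\ge\frac9{16}(u-1)^4>u(u-1)|y_2|$. It follows that, for $|y|\le\frac12$,
$$F(y)=(-\infty,0]\cup\{u=1\pm y_1:\ (u-1)y_2\ge0\}.$$
The Hausdorff distance between $F(y)$ and $F(0)$ is at most $|y|$. Nevertheless, Pontryagin's inequality can fail at $u=1$.

Here the classical obstruction $\dot x=-\operatorname{sign}x$ gives an explicit counterexample. Let $\chi\ge0$ be smooth and positive exactly on $(0,\infty)$. Minimize $-y_{1,T}$ subject to $c\le0$ and
$$\dot y_1=\chi(u),\qquad\dot y_2=(1-u)\chi(u),$$
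starting from the origin.

Whenever $\chi(u)>0$, feasibility gives $(u-1)^2=y_1^2$ and $(u-1)y_2\ge0$. Hence $y_2^2$ is nonincreasing, so $y_2\equiv0$. Then $(1-u)\chi(u)=0$ a.e., which gives $y_1\dot y_1=0$ and $y_1\equiv0$. The reference pair is thus a global minimum. Its multipliers are normal, with Hamiltonian $-\beta\chi(u)$, and (2.1) fails at $u=1$.

## References

[1] A. V. Arutyunov, D. Yu. Karamzin, and F. L. Pereira, *Maximum principle in problems with mixed constraints under weak assumptions of regularity*, Optimization, 59 (2010), pp. 1067–1083.

[2] J. A. Becerril and K. L. Cortez, *Nondegeneracy conditions for control problems with nonregular mixed constraints*, arXiv:2608.13834, 2026.

[3] M. H. A. Biswas and M. d. R. de Pinho, *A nonsmooth maximum principle for optimal control problems with state and mixed constraints – convex case*, arXiv:1303.2486, 2013.

[4] J. F. Bonnans, X. Dupuis, and L. Pfeiffer, *Second-order necessary conditions in Pontryagin form for optimal control problems*, SIAM J. Control Optim., 52 (2014), pp. 3887–3916.

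[5] A. Bressan, *On differential relations with lower continuous right-hand side. An existence theorem*, J. Differential Equations, 37 (1980), pp. 89–97.

[6] A. Bressan and G. Colombo, *Extensions and selections of maps with decomposable values*, Studia Math., 90 (1988), pp. 69–86.

[7] A. L. Brown, *Set valued mappings, continuous selections, and metric projections*, J. Approx. Theory, 57 (1989), pp. 48–68.

[8] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, Berlin, 1977.

[9] F. Clarke and M. d. R. de Pinho, *Optimal control problems with mixed constraints*, SIAM J. Control Optim., 48 (2010), pp. 4500–4524.

[10] A. Daniilidis and C. H. J. Pang, *Continuity and differentiability of set-valued maps revisited in the light of tame geometry*, J. Lond. Math. Soc. (2), 83 (2011), pp. 637–658.

[11] A. V. Dmitruk, *Maximum principle for the general optimal control problem with phase and regular mixed constraints*, Comput. Math. Model., 4 (1993), pp. 364–377.

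[12] A. V. Dmitruk and N. P. Osmolovskii, *Local minimum principle for an optimal control problem with a nonregular mixed constraint*, arXiv:2202.01707, 2022.

[13] H. Frankowska and N. P. Osmolovskii, *Strong local minimizers in optimal control problems with state constraints: Second-order necessary conditions*, SIAM J. Control Optim., 56 (2018), pp. 2353–2376.

[14] A. D. Ioffe, *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647, 2019.

[15] A. S. Kechris, *Classical Descriptive Set Theory*, Grad. Texts in Math. 156, Springer, New York, 1995.

[16] A. Li and J. J. Ye, *Necessary optimality conditions for optimal control problems with nonsmooth mixed state and control constraints*, arXiv:1512.00953, 2015.

[17] S. Łojasiewicz, Jr., *The existence of solutions for lower semicontinuous orientor fields*, Bull. Acad. Polon. Sci. Sér. Sci. Math., 28 (1980), pp. 483–487.

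[18] L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, New York, 1962.

[19] H. J. Sussmann, *Needle variations and almost lower semicontinuous differential inclusions*, Set-Valued Anal., 10 (2002), pp. 233–285.

[20] H. J. Sussmann, *A very non-smooth maximum principle with state constraints*, in Proceedings of the 44th IEEE Conference on Decision and Control, Seville, 2005.
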